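# Tree-based credal classification, one leaf at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credal networks describe uncertainty by sets of probability distributions. The tree-augmented naive credal classifier of Zaffalon and Fagiuoli is a credal network that classifies incomplete instances exactly, in time linear in the number of attributes. Its correctness rests on a theorem about the propagation of probability intervals in a tree. This paper proves that theorem from a single identity, which deletes one leaf without changing the value of an optimization problem. The proof makes no claim about the probabilities of subtrees, so it never has to show that their bounds are attained together. It applies to arbitrary separately specified credal sets. We also recover the running time without knapsack algorithms, and observe that the same proof covers every graph in which the parents of each node are pairwise adjacent.

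**Keywords:** Credal classification, credal networks, strong extension, tree-augmented naive credal classifier, imprecise Dirichlet model, variable elimination.

## 1. Introduction

A classifier predicts the *class* $C$ of an object from its *attributes* $A_1,\ldots,A_n$. The tree-augmented naive Bayes classifier (TAN [4]) does so with a Bayesian network in which the attributes form a tree once the class is given. When data are scarce, the probabilities of such a network are poorly determined. Zaffalon and Fagiuoli [12] replaced them with the intervals of Walley's *imprecise Dirichlet model* (IDM [10]), obtaining the *tree-augmented naive credal classifier* (TANC).

Classification with a TANC requires the lower and upper probability of the observed attributes given each class. The main theorem of [12] states that a certain procedure (Section 3.1) computes these numbers exactly. Its proof treats two operations separately and shows that both preserve a property called *consistency of extremes*: the bounds computed for the different states of a parent are attained by one distribution. Later results on credal circuits [7, 6, 11] suggest a shorter proof by induction on subtrees, but the question of simultaneous attainment arises there as well.

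This paper gives a proof in which that question does not arise. We put non-negative weights on the nodes and use one operation, which deletes a leaf and changes the weight of its parent (Section 3.2). One identity shows that the operation preserves the bound we are looking for, and every run of the procedure is a sequence of such operations. The complete proof is in Appendix A. The running time (Section 3.3) follows from a closed formula for the IDM (Appendix B). No result of [12], or of the later literature, is assumed.

The theorem and the procedure are due to Zaffalon and Fagiuoli, and optimizing one node at a time is a familiar device of dynamic programming. Our contribution is the shorter argument. Section 4 compares it with the closest earlier ones.

## 2. Methods

### 2.1. Credal sets and the imprecise Dirichlet model

Every variable $X$ has a finite set of states $\mathcal X$, with generic element $x$. A *credal set* for $X$ is a non-empty closed convex set of mass functions on $\mathcal X$. Lower and upper probabilities, $\underline P$ and $\overline P$, are minima and maxima over a credal set. To treat them together, we write $\operatorname{opt}$ for a fixed choice of $\min$ or $\max$.

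Suppose that $x$ occurs $\#(x)$ times in a sample of size $N$. The IDM with parameter $s>0$ gives the credal set of all mass functions such that

$$
\frac{\#(x)}{N+s}\le P(x)\le\frac{\#(x)+s}{N+s},\qquad x\in\mathcal X. \tag{1}
$$

### 2.2. Credal networks

A *credal network* [1] has a directed acyclic graph of variables, and a credal set for each variable $X$ and each joint state $pa(X)$ of its parents. A *selection* picks one mass function from each of these sets. The sets are *separately specified*, which means that all combinations of picks are allowed. A selection defines the joint mass function

$$
\prod_X P(x\,|\,pa(X)). \tag{2}
$$

The *strong extension* $\mathcal P$ is the convex hull of these joint mass functions. Conditional lower and upper probabilities are taken over the members of $\mathcal P$ that give positive probability to the conditioning event.

### 2.3. Credal classification

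An *instance* $\boldsymbol e$ assigns states to a non-empty set $E$ of attributes, which we call *observed*. The test used in [12, Sect. 3.2] discards a class $c''$ when some other class $c'$ satisfies

$$
\min_{P\in\mathcal P}\,[P(c',\boldsymbol e)-P(c'',\boldsymbol e)]>0. \tag{3}
$$

The classifier returns the classes that are not discarded.

## 3. Credal TANs

In a TANC the class is a parent of every attribute, the arcs between attributes form a directed tree with root $R$, and the credal sets have the form (1).

### 3.1. Classification

The left-hand side of (3) equals

$$
\underline P(c')\,\underline P(\boldsymbol e|c')-\overline P(c'')\,\overline P(\boldsymbol e|c''), \tag{4}
$$

as we check in Appendix B. The task is therefore to compute $\operatorname{opt}P(\boldsymbol e|c)$ for a given class $c$.

Fix $c$, and regard $C$ as a variable with the single state $c$. By the *parent* $U$ of an attribute $X$ we mean its parent in the tree, or $C$ when $X=R$. Thus $X$ has one credal set $\mathcal P_X^{u,c}$ for each $u\in\mathcal U$.

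Figure 1 restates the procedure of [12, Fig. 2]. From step 3 onwards, each leaf $X$ holds a table $\lambda_X$ indexed by the states of its parent. A leaf left by step 2 is observed, say in state $x$, and holds $\lambda_X(u)=\operatorname{opt}P(x|u,c)$.

> 1. Set $C=c$ and keep only the tree of attributes.
> 2. While there is an unobserved leaf, delete it.
> 3. If only $R$ is left, return $\lambda_R(c)$.
> 4. Choose any non-leaf node $X$ whose children $Y_1,\ldots,Y_k$ are leaves.
> 5. Merge $X,Y_1,\ldots,Y_k$ into one leaf, still called $X$. Its table is (5) if $X\in E$, and (6) otherwise.
> 6. Repeat from step 3.
>
> *Figure 1.* The procedure of Zaffalon and Fagiuoli.

The two cases of step 5 are *absorption*, in which $x$ denotes the observed state of $X$,

$$
\lambda_X(u)=\Big[\operatorname*{opt}_{P\in\mathcal P_X^{u,c}}P(x|u,c)\Big]\prod_{i=1}^k\lambda_{Y_i}(x), \tag{5}
$$

and *removal*,

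$$
\lambda_X(u)=\operatorname*{opt}_{P\in\mathcal P_X^{u,c}}\ \sum_{x\in\mathcal X}P(x|u,c)\prod_{i=1}^k\lambda_{Y_i}(x). \tag{6}
$$

With the two choices of $\operatorname{opt}$, these are expressions (11)–(14) of [12].

### 3.2. Folding a leaf

Consider the tree of attributes, or what is left of it after deleting leaves, with $C$ placed above $R$. Give every node $X$ a *weight* $w_X:\mathcal X\to[0,\infty)$. The *score* of a selection for the attributes of this weighted tree is

$$
F=w_C(c)\sum\ \prod_X P(x|u,c)\,w_X(x), \tag{7}
$$

where the product runs over the attributes in the tree and the sum over their joint states. The *value* of the weighted tree is $\operatorname{opt}F$ over all selections. When no attribute is left, the value is $w_C(c)$.

The *message* of a leaf $X\neq C$ is the non-negative function

$$
\mu_X(u)=\operatorname*{opt}_{P\in\mathcal P_X^{u,c}}\ \sum_{x\in\mathcal X}P(x|u,c)\,w_X(x),\qquad u\in\mathcal U. \tag{8}
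$$

To *fold* $X$ is to delete it and multiply the weight of its parent by $\mu_X$. Appendix A shows that folding preserves the value, and deduces that the procedure is exact.

### 3.3. Classification complexity

Let $M$ be the largest number of states of an attribute. By Appendix B, a lower or upper expectation over a set of the form (1) takes $O(M)$ arithmetic operations. Step 5 therefore takes $O(kM)$ for the products and $O(M^2)$ for the optimizations. Each node is merged into its parent at most once, and a suitable order is found in time $O(n)$ by listing the nodes by decreasing depth. So one class takes $O(nM^2)$.

Including all the classes and the comparisons (4), we obtain

$$
O\big(n|\mathcal C|M^2+|\mathcal C|^2\big).
$$

For a complete instance only (5) is used, and each table is needed only at the observed state of the parent. This gives $O(n|\mathcal C|+|\mathcal C|^2)$. These are the two bounds of [12].

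## 4. Discussion

The original proof [12, App. A] has one proposition for absorption and one for removal. Each establishes a formula for the bounds on the probability of the evidence in a subtree, and then the consistency of those bounds. Steps 1 and 2 are justified separately, by properties of Bayesian networks. Recursions of the same kind were later derived under epistemic irrelevance [2], using the theory of independent products of lower previsions.

The shortest earlier route known to us is the bottom-up induction for credal circuits, due to Mauá, Cozman, Conaty and de Campos [7]. See also [6, Theorem 3] and the brief sketch in [11, Proposition 2]. Written out for a credal tree, it has three parts:

1. For each selection, the probabilities of the evidence in the subtrees obey the sum-product recursion.
2. By induction, the optimized recursion bounds these probabilities.
3. By induction, one selection attains all the bounds.

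The third part is consistency again. It has to be addressed because the probabilities of a subtree given different states of its parent depend on the same credal sets further down.

None of these parts is hard, but Proposition 1 replaces all three by one identity. It optimizes the mass functions of a leaf while the others are held fixed, and these mass functions occur in different terms of a sum. Afterwards they have been replaced by numbers, so later steps have no shared parameters to reconcile. No optimal selection is constructed, and no conditional independence of subtrees is invoked. What remains is to match the argument with the steps of Figure 1, as any proof must.

The ingredients have clear precedents. Our weights play the role of Pearl's likelihood vectors [9], and exchanging an optimum with a non-negative sum is the basic step of robust dynamic programming [5]. Mattei et al. [6, Sect. 5] motivate their theorem informally by optimizing the local credal sets in topological order. The closest formal argument is that of Mauá, de Campos, Benavoli and Antonucci [8, Theorem 1] for hidden Markov models. They eliminate one node at a time in a program with history-dependent probabilities, checking that each optimizer also satisfies the Markov constraints. Taking the value of a weighted tree as the invariant makes the larger program and the check unnecessary, and allows any branching.

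The sign of the weights is essential. Posterior inference leads to a weight that takes both signs, and that problem is NP-hard for credal trees [8, Theorem 2].

## 5. Conclusions

Pruning, absorption and removal can all be carried out by folding leaves, and folding does not change the bound being computed. This proves the theorem of Zaffalon and Fagiuoli for every order of execution and for arbitrary separately specified credal sets.

The tree structure is used only to ensure that the message of a leaf fits into the weight of one parent. As noted at the end of Appendix A, the same holds for some denser graphs. Whether they give useful classifiers is an empirical question that we leave open.

## Appendix

### A. Correctness proof

We first consider one folding and then the whole procedure. In this appendix the credal sets need not have the form (1), and they may contain zero probabilities. We only require $\overline P(c)>0$, so that conditioning on $c$ is defined. This always holds with the IDM.

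PROPOSITION 1. *Folding a leaf does not change the value of a weighted tree.*

*Proof.* Let $X$ be the leaf and $U$ its parent, and fix the mass functions of all the other attributes. As $X$ has no children, its state occurs only in its own factor of (7). Hence

$$
F=\sum_{u\in\mathcal U}a(u)\sum_{x\in\mathcal X}P(x|u,c)\,w_X(x),
$$

where the constant $a(u)\ge0$ is the product of all the other factors, summed over the joint states of the other nodes with $U=u$. Each inner sum has its own, freely chosen mass function. So the optimum over the mass functions of $X$ is $\sum_u a(u)\mu_X(u)$, which is the score in the folded tree. Now optimize over the mass functions that were fixed. ∎

THEOREM 1 (Zaffalon and Fagiuoli). *For every TANC, class $c$ and instance $\boldsymbol e$, every run of the procedure in Figure 1 terminates. It returns $\underline P(\boldsymbol e|c)$ if $\operatorname{opt}=\min$, and $\overline P(\boldsymbol e|c)$ if $\operatorname{opt}=\max$.*

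*Proof.* Step 2 does not delete $R$, since $E\ne\emptyset$. In step 4 a deepest non-leaf node is always eligible, and step 5 reduces the number of nodes. So the procedure terminates.

Give each observed attribute the indicator of its observed state as weight, and give all other nodes, including $C$, weight 1. By (2), every selection satisfies $P(c,\boldsymbol e)=P(c)F$. Thus, for a mixture $P\in\mathcal P$ with $P(c)>0$, the number $P(\boldsymbol e|c)$ is a weighted average of scores. Every score is itself such a number, because $\overline P(c)>0$. The value of the weighted tree is therefore $\operatorname{opt}P(\boldsymbol e|c)$.

We now follow the run by foldings, so that at step 3 *the table of every leaf is its message, and all other nodes have their initial weights*.

A leaf of weight 1 has message 1. Hence the deletions of step 2 are foldings that change no weight. The remaining leaves have indicator weights, so their messages (8) are their tables.

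For step 5, fold $Y_1,\ldots,Y_k$. This makes $X$ a leaf, multiplies its initial weight by $\prod_i\lambda_{Y_i}\geq 0$, and changes no other weight. Its message (8) is then (5) if the initial weight was an indicator, and (6) if it was 1.

When the procedure stops, fold $R$. Only $C$ is left, with weight $\lambda_R(c)$. By Proposition 1, this number is the initial value $\operatorname{opt}P(\boldsymbol e|c)$. ∎

The argument extends beyond trees. Let $C$ be a parent of every attribute, and let the attributes form any directed acyclic graph in which the parents of each node are pairwise adjacent. In (7) and (8), let $u$ be the joint state of all the parents of $X$, and let $w_X$ depend on $u$ as well as on $x$.

To fold a childless attribute $X$, take its last parent $U$ in a topological order. Every other parent of $X$ is adjacent to $U$ and precedes it, so it is a parent of $U$. Hence $\mu_X$ depends only on $U$ and its parents, and can be multiplied into $w_U$. The proof of Proposition 1 applies unchanged, and deleting $X$ preserves the condition on the graph.

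Starting from the weights used in Theorem 1, $n$ foldings thus compute $\operatorname{opt}P(\boldsymbol e|c)$. With the IDM and at most $d$ attribute parents per node, they take $O(nM^{d+1})$ arithmetic operations. Forests are the case $d=1$. This does not conflict with the NP-hardness of inference in polytrees [3], where two parents of a node are never adjacent.

### B. Lower and upper expectations with the IDM

In [12, App. B] the local optimizations are reduced to continuous knapsack problems, a method that works for general probability intervals. For the intervals of a TANC, the following standard formula for the IDM [10] is enough.

PROPOSITION 2. *Over the credal set (1), every real function $f$ on $\mathcal X$ satisfies*

$$
\operatorname*{opt}_P\sum_x P(x)f(x)=\frac{\sum_x\#(x)f(x)+s\operatorname{opt}_x f(x)}{N+s}. \tag{9}
$$

*Proof.* Write $P(x)=(\#(x)+s\,t(x))/(N+s)$. Then $P$ belongs to the credal set exactly when $t$ is a mass function. The sum $\sum_x t(x)f(x)$ is optimized by putting all the mass on an optimal state. ∎

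It remains to check (4). The expression in (3) is linear in $P$, so it suffices to minimize it over selections. For a selection it equals $P(c')F'-P(c'')F''$, where $F'$ and $F''$ are the initial scores for the two classes in the proof of Theorem 1.

The class mass function, $F'$ and $F''$ depend on disjoint collections of credal sets. We may therefore set $F'=\underline P(\boldsymbol e|c')$ and $F''=\overline P(\boldsymbol e|c'')$. Apply (9) to the function on $\mathcal C$ that equals $F'$ at $c'$, $-F''$ at $c''$, and 0 elsewhere. It is smallest at $c''$, so the minimum in (3) is

$$
\frac{\#(c')}{N+s}\,\underline P(\boldsymbol e|c')-\frac{\#(c'')+s}{N+s}\,\overline P(\boldsymbol e|c'').
$$

By (9) applied to indicators, the two fractions are $\underline P(c')$ and $\overline P(c'')$. This proves (4).
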